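# Reference-Free Publication of Vectors under Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized response on an $n$-bit vector can be compressed to $O(\varepsilon d)$ bits when the vector lies within distance $d$ of a reference known to both the user and the server. We prove that the user does not need to know the reference. For bounded $\varepsilon$ and any fixed $\eta>0$, the user sends one message of fixed length $O(\varepsilon d+1)$, computed from a linear sketch and satisfying $(1+\eta)\varepsilon$-metric differential privacy. Any receiver holding any vector within distance $d$ of the input can then draw a sample with exactly the distribution of randomized response. Encoding takes linear time, and each output entry is retrieved in constant time after preprocessing. The length is optimal up to a constant factor among fixed-length schemes, even those whose user knows the reference. We also prove that every $\varepsilon$-metric private mechanism has an exact reference-free compression with $O(\varepsilon d+1)$ bits and budget $(2+\eta)\varepsilon$, if computation is unrestricted.

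## 1 Introduction

**Differential privacy** [8] limits what a published message reveals about its input. For a user who holds a long vector, a common requirement is **metric differential privacy** [6] under the Hamming distance. The basic mechanism is **randomized response** [19], which perturbs each entry independently. Its output takes $\Omega(n)$ bits to write down, however predictable the input is.

Hillebrand, Suppakitpaisarn and Shibuya [10] reduce this cost when the input $x$ differs from a **reference vector** $y$ in only $d$ positions. Using the Poisson private representation (PPR) [14], they reproduce randomized response exactly with $O(\varepsilon d)$ expected bits and budget $2\alpha\varepsilon$, where $\alpha>1$. The reference stands for the server's prior knowledge, and their algorithm requires the user to have it too.

We consider the case where only the server has this knowledge. Its best prediction of a genome, a friend list or a viewing history may come from data that it cannot share. Even a shareable prediction can cost $n$ bits to download, which cancels the saving. Moreover, different receivers of the same message may hold different predictions.

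Without privacy, the user would send a syndrome of $x$ under a linear code, using $O(d\log n)$ bits. That message reveals $x$. Applying randomized response first does not help, because the noisy vector is at distance $\Omega(n)$ from $y$.

Several techniques transmit a sample to a receiver whose prior is unknown to the sender [4, 13, 17], but they have a positive error probability. Error-free compression with uncertain priors [11] pays the entropy of the sample, which is $\Omega(n)$ here. Existing compressors for private mechanisms, whether approximate [9, 18] or exact [1, 10, 14], use a candidate distribution known to both sides. To our knowledge, no exact scheme with length independent of $n$ was known for an unknown reference, even without privacy.

### 1.1 Our Contributions

We show that withholding the reference from the user costs only a constant factor in message length. Our main result, Theorem 2, is an exact and efficient reference-free compression of randomized response. The table treats $\alpha$, $\eta$ and an upper bound on $\varepsilon$ as constants, and $|x|$ is the number of ones in $x$.

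| Scheme | User needs $y$ | Budget | Length | User's time |
|---|---|---|---|---|
| PPR [14] | yes | $2\alpha\varepsilon$ | $O(\varepsilon^2d+1)$, expected | exponential in $\varepsilon d$ |
| Hillebrand et al. [10] | yes | $2\alpha\varepsilon$ | $O(\varepsilon d+1)$, expected | $O(d)$, expected |
| Theorem 2 | no | $(1+\eta)\varepsilon$ | $O(\varepsilon d+1)$, fixed | $O(\lvert x\rvert+\varepsilon d+1)$ |

Thus the result also improves on [10] in its own setting, where $y=0$ and $|x|\le d$. Privacy holds for all inputs, including those far from every reference. Corollary 1 treats larger alphabets and other entrywise mechanisms.

Theorem 3 shows that a shared reference is unnecessary for every metric private mechanism, on every metric space and for every $\varepsilon$. Theorem 4 adapts known arguments to show that a fixed length must be $\Omega(\varepsilon d)$, and that $\eta=0$ forces a dependence on $n$.

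Several ingredients are known. The counters are those of CountSketch [5]. Periodic one-bit measurements with a random phase appear in [3], and private parity sketches in [16]. Accepting a public sample with probability near one half follows [2]. We also use the Bernoulli factory of [15]. The new part is the decoder, which cancels the effect of all hash collisions on the output distribution without knowing where they occur.

## 2 Preliminaries

### 2.1 Differential Privacy

**Definition 1 (Metric differential privacy [6]).** A mechanism with output distributions $P_x$ on a metric space $(\mathcal X,\mathsf d)$ is $\varepsilon$-metric private if $P_x(S)\le e^{\varepsilon\mathsf d(x,x')}P_{x'}(S)$ for all inputs $x,x'$ and events $S$.

On vectors we use the Hamming distance. Binary randomized response flips each bit independently with probability $p=1/(1+e^\varepsilon)$. Over $q$ symbols, it makes the true symbol $e^\varepsilon$ times as likely as each other symbol.

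### 2.2 Reference-Free Compression

**Definition 2.** A *reference-free scheme* of length $\ell$ has public randomness $W$, a randomized encoder that maps $(x,W)$ to $M\in\{\pm1\}^\ell$, and a randomized decoder that maps $(y,W,M)$ to an output.

- It is *exact at radius $d$* if the output has distribution $P_x$ for every fixed pair $x,y$ with $\mathsf d(x,y)\le d$.
- It is *$\varepsilon'$-private* if $x\mapsto(W,M)$ is $\varepsilon'$-metric private on all of $\mathcal X$.

The radius is public. As in [10, 14], exactness is over all the randomness, including $W$. For running times, reading an entry of $W$, drawing a uniform real number, and evaluating an elementary function each take constant time.

### 2.3 Bernoulli Factories

**Theorem 1 (Theorem 1 of [15]).** *For each $c<1/2$, there is an algorithm that reads independent tosses of a coin with unknown heads probability $a\le c$ and outputs heads with probability $2a$. Its number of tosses has an exponential tail.*

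Exponential tails are preserved by composition, and by summing a number of independent copies that itself has an exponential tail [15, Propositions 12 and 14]. The algorithm is given by explicit Bernstein coefficients and can be run in time polynomial in the number of tosses [12, Section 3].

We need to amplify a $\pm1$ coin with small mean $u$. Thinning by $3/4$, doubling, complementing, doubling and complementing changes its heads probability as follows:
$$\tfrac{1+u}2\to\tfrac{3(1+u)}8\to\tfrac{3(1+u)}4\to\tfrac{1-3u}4\to\tfrac{1-3u}2\to\tfrac{1+3u}2 .$$
This is valid for $|u|\le1/5$. Hence, for any power $K$ of 3, we can turn mean $u$ into mean $Ku$ for all small $|u|$, with an exponential tail.

We write $A\equiv_d B$ if two power series agree up to total degree $d$. The *polydisc of radius $r$* is the set of complex pairs whose entries have modulus at most $r$.

## 3 Our Algorithm: Randomized Response from a Linear Sketch

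**Issue of PPR: Unknown Differences.** The encoder of [10] scores candidates on the set $D=\{i:x_i\ne y_i\}$. In our setting neither party knows $D$, and the message is too short to identify it.

**Our Idea 1: One Noisy Bit per Counter.** In a linear sketch, the coordinates outside $D$ cancel. The server can then bias the flip probabilities of whole groups of coordinates. If the biases average to zero, the coordinates outside $D$ are unaffected.

A *block* is a finite list of counters together with a decoding rule. Counter $b$ has a mass $\mu_b$, a frequency $\omega_b$, and a $2\pi$-periodic response $f_b:\mathbb R\to(-1,1)$. The masses sum to one. The frequencies and responses may be chosen using public randomness.

Independently, $W$ gives each coordinate $i$ a counter $h(i)\sim\mu$, a uniform sign $\sigma_i$ and a uniform $\rho_i\in[0,1]$. It gives each counter a uniform phase $\psi_b$ modulo $2\pi$. A *parity counter* instead has $\omega_b=\pi$ and a phase uniform on $\{0,\pi\}$.

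> **Algorithm 1: Encode$(x)$**
> 1. For each $b$, compute $S_b(x)=\sum_{i:h(i)=b}\sigma_ix_i$.
> 2. Send independent bits $M_b\in\{\pm1\}$ with means $f_b(\psi_b+\omega_bS_b(x))$.

> **Algorithm 2: Decode$(y,M)$**
> 1. For each $b$, compute $\theta_b=\psi_b+\omega_bS_b(y)$ modulo $2\pi$.
> 2. Apply the decoding rule to $(M,\theta)$ to obtain a *table* $t_b(s)\in[-1,e^\varepsilon]$, $s=\pm1$.
> 3. To retrieve entry $i$, put $s_i=\sigma_i(1-2y_i)$. Return $1-y_i$ if $\rho_i<p(1+t_{h(i)}(s_i))$, and $y_i$ otherwise.

The rule may be randomized. It chooses among finitely many tables, each satisfying
$$\sum_b\mu_b\,(t_b(1)+t_b(-1))=0.\tag{1}$$
We say that counter $b$ receives *slope* $\tau\in[-1,1]$ if $t_b(s)=\tau s$. Tables made of slopes satisfy (1). Note that
$$\Delta_b:=S_b(x)-S_b(y)=\sum_{i\in D:\,h(i)=b}s_i .$$

**Issue of Sketching: Collisions.** With $O(\varepsilon d)$ counters, many elements of $D$ share a counter. Their outputs are then correlated, and their marginals depend on the unknown size of $D$.

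**Our Idea 2: A Generating Series.** Let $\chi_i=\mathbf 1[y_i\text{ is flipped}]/p-1$. Write $\mathbb E_k$ for expectation when $|D|=k$, with the elements of $D$ numbered $1,\dots,k$. The *series* of a block is the entire function
$$\mathcal G=e^{-V}\sum_{k\ge0}\frac1{k!}\,\mathbb E_k\prod_{i=1}^k(V+U\chi_i).\tag{2}$$
It equals 1 when $U=0$. We view it as a function $\mathcal G(X,Y)$ of the variables
$$X=\varepsilon U,\qquad Y=\varepsilon^2V,$$
and put $\lambda=(e^\varepsilon-1)/\varepsilon$. We will see that exactness follows from $\mathcal G\equiv_d e^{\lambda X}$, and that combining blocks multiplies their series. One block can therefore cancel the errors of another, although the two handle different coordinates.

**Our Idea 3: Three Kinds of Blocks.** Many lightly loaded *main blocks* produce the linear term $\lambda X$ at almost no loss of privacy. A *correction block* uses Bernoulli factories to cancel their higher-order terms up to an exponentially small remainder. A *final block*, consisting of one counter with a random frequency, removes the remainder. Lemmas 3, 4 and 5 specify these blocks.

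## 4 Theoretical Analysis

**Theorem 2.** *Fix $\eta\in(0,1]$ and $\bar\varepsilon\ge1$. For all $n,d\ge1$ and $0<\varepsilon\le\bar\varepsilon$, binary randomized response has a reference-free scheme that is exact at radius $d$, is $(1+\eta)\varepsilon$-private, and has length $\ell=O(\varepsilon d+1)$.*

*Encoding takes time $O(|x|+\ell)$. After time $O(|y|)+\mathrm{poly}(\ell)$, the decoder retrieves each entry in constant time. The scheme uses coefficients that depend only on $\varepsilon,\eta,\bar\varepsilon,d$ and are computed once in time $\mathrm{poly}(d+1/\varepsilon)$.*

In this theorem and its proof, constants depend only on $\eta$ and $\bar\varepsilon$. We begin with privacy. The *loss* of a counter is the supremum, over $z$ and both signs, of
$$\left|\ln\frac{1\pm f(z+\omega)}{1\pm f(z)}\right|.$$

**Lemma 1.** *If every counter has loss at most $\varepsilon'$, Algorithm 1 is $\varepsilon'$-private. The loss of a counter is at most $\omega\|f'\|_\infty/(1-\|f\|_\infty)$.*

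*Proof.* Fix $W$. Changing one coordinate changes one counter by $\pm1$, so it affects only one of the independent message bits. Chaining such changes gives the first claim. The second follows by differentiating $\ln(1\pm f)$. ∎

**Lemma 2.**

*(a) If $\mathcal G\equiv_d e^{\lambda X}$, the scheme is exact at radius $d$.*

*(b) Let $\pi_t(\Delta)$ be the probability of choosing table $t$ given $\Delta=(\Delta_b)_b$. Then $\mathcal G=\sum_t\langle\pi_t\rangle_t$. Here $\langle\cdot\rangle_t$ is linear and is multiplicative over functions of distinct counters. For a counter with slope $\tau$,*
$$\langle e^{\mathrm i\omega\Delta_b}\rangle=\exp\big(\mu_b[(\cos\omega-1)V+\mathrm i\tau U\sin\omega]\big).\tag{3}$$

*(c) Combine independent blocks with series $\mathcal G_j$, scaling their masses by weights $w_j$ that sum to one. The resulting series is $\prod_j\mathcal G_j(w_jX,w_jY)$.*

*Proof.* The phases $\theta_b$ are independent, uniform, and independent of the pairs $(h(i),s_i)$. The bit $M_b$ has mean $f_b(\theta_b+\omega_b\Delta_b)$. Thus the flips in $D$ are exchangeable, and their law depends only on $|D|$. The table and these flips are independent of the pairs $(h(i),s_i)$ with $i\notin D$. By (1), the coordinates outside $D$ are therefore flipped independently with probability $p$, even given the table and the flips in $D$.

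For (a), multiply by $e^V$ and compare terms of degree $k\le d$. This gives
$$\mathbb E_k\prod_i(V+U\chi_i)=(V+(e^\varepsilon-1)U)^k .$$
By exchangeability, a product of $j$ distinct $\chi_i$ has mean $(e^\varepsilon-1)^j$. These moments determine the joint law of two-valued variables. So the flips in $D$ are independent with probability $pe^\varepsilon=1-p$, as required.

Given the table and all pairs $(h(i),s_i)$, the $\chi_i$ are independent with means $t_{h(i)}(s_i)$. Group the terms of (2) by the number $k_{b,s}$ of elements of $D$ with pair $(b,s)$. With $\Delta_b=k_{b,1}-k_{b,-1}$, we obtain
$$\mathcal G=\sum_t\sum_{(k_{b,s})}\pi_t(\Delta)\prod_{b,s}e^{-\mu_bV/2}\,\frac{\big(\mu_b(V+Ut_b(s))/2\big)^{k_{b,s}}}{k_{b,s}!}.$$
The inner sum defines $\langle\pi_t\rangle_t$. Summing the exponential series gives (3). For independent blocks, $\pi_t$ factors, which gives (c). ∎

**Lemma 3 (Main block).** *There are constants $\kappa\in(0,1/4)$ and $C$ such that, for every $\varepsilon\le\bar\varepsilon$, some block has at most $C$ counters, each with loss at most $(1+\eta)\varepsilon$, and a series $G$ satisfying*
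$$|G|\le C\text{ on the unit polydisc},\qquad \lambda':=\partial_XG(0,0)\ge\frac{\lambda}{1-2\kappa}.$$

*Proof.* We first treat small $\varepsilon$. Put $\eta_1=\eta/8$. Choose a real trigonometric polynomial $F$ with $F(0)=0$, $|F'|\le1$ and $\mathbb E_\theta F'(\theta)^2\ge1-\eta_1$. A sufficiently high Fejér mean of the square wave serves as $F'$. Then $|F|\le\pi$.

Use one counter with
$$f=\frac{\eta_1}{\pi}F,\qquad\omega=\frac{\pi(1+\eta)(1-\eta_1)}{\eta_1}\,\varepsilon .$$
Its loss is at most $(1+\eta)\varepsilon$. The rule draws a slope $\tau=\pm1$ with mean $MF'(\theta)$.

Given $\Delta$, the mean of $\tau$ is $g(\omega\Delta)$, where $g(z)=\mathbb E_\theta f(\theta+z)F'(\theta)$. Integration by parts shows that $g$ is odd, so it is a finite sum $\sum_jg_j\sin jz$. By (3),
$$G=1+\sum_jg_j\,e^{(\cos j\omega-1)Y/\varepsilon^2}\sin\!\Big(\frac{\sin j\omega}{\varepsilon}X\Big).$$
Since $\omega/\varepsilon$ is constant, $G$ is bounded on the unit polydisc uniformly in $\varepsilon$. As $\varepsilon\to0$, we have $\lambda\to1$, while $\lambda'=g(\omega)/\varepsilon$ has limit at least $(1+\eta)(1-\eta_1)^2\ge1+\eta/2$. Hence $\lambda'/\lambda\ge1+\eta/4$ for all $\varepsilon$ below a constant $\varepsilon_0$.

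Now let $\varepsilon_0\le\varepsilon\le\bar\varepsilon$ and $p'=1/(1+e^{(1+\eta)\varepsilon})$. Use $N$ parity counters of equal mass with $f=(1-2p')\cos$. Their loss is $(1+\eta)\varepsilon$. Mark counter $b$ if $M_b\ne\cos\theta_b$.

If more than $pN$ counters are marked, all flip probabilities are $p$. Otherwise marked counters get flip probability 1, and the others get the common value that makes the average $p$. Thus (1) holds.

When $|D|=1$, the counter of that coordinate is marked with probability $1-p'$. Each other counter is marked independently with probability $p'$. The gap $p-p'$ is at least a positive constant, so for a large constant $N$ the coordinate is flipped with probability at least $1-p+(p-p')/2$. Hence
$$\varepsilon\lambda'=\mathbb E_1\chi_1\ge e^\varepsilon-1+\frac{p-p'}{2p},$$
and $\lambda'/\lambda-1$ is at least a positive constant. Finally, (2) gives $|G|\le\exp(2|V|+e^{\bar\varepsilon}|U|)$, which is bounded on the unit polydisc because $\varepsilon\ge\varepsilon_0$. ∎

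**Lemma 4 (Correction block).** *There are constants $J\in\mathbb N$ and $r\in(0,1]$ with the following property. Let $H$ be analytic on the unit polydisc, with real coefficients, $H(0,\cdot)=1$ and $|H-1|\le1/4$. For each integer $m\ge1$, some block of $Jm$ counters, each with loss at most $\varepsilon$, has a series $P$ with*
$$\left|\frac{P(Jm\xi,Jm\zeta)}{H(\xi,\zeta)^m}-1\right|\le e^{-m}\qquad\text{for }|\xi|,|\zeta|\le r .$$

*Proof.* All counters have mass $1/(Jm)$, response $\frac12\cos$ and frequency $\delta=\varepsilon/\bar\varepsilon\le1$. Their loss is at most $\delta\le\varepsilon$.

*Coins.* From a counter, the decoder may draw one $\pm1$ coin of either of two types. The first has mean $-\frac45M_b\sin\theta_b$ and the second has mean $\frac15(1-4M_b\cos\theta_b)$. Given $\Delta$, coins from distinct counters are independent. Averaging over $\theta_b$ and $M_b$ gives the means $\frac15\sin\delta\Delta_b$ and $\frac15(1-\cos\delta\Delta_b)$.

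At $(X,Y)=Jm(\xi,\zeta)$ and slope 1, formula (3) sends these two functions to
$$u=\tfrac15e^{-\beta\zeta}\sin\alpha\xi,\qquad v=\tfrac15(1-e^{-\beta\zeta}\cos\alpha\xi),$$
where $\alpha=\sin\delta/\varepsilon$ and $\beta=(1-\cos\delta)/\varepsilon^2$ lie between positive constants. At slope 0 it sends them to $0$ and $v_0=\frac15(1-e^{-\beta\zeta})$. Near the origin, the change of variables has the inverse
$$\xi=\frac1\alpha\arctan\frac{5u}{1-5v},\qquad\zeta=-\frac1{2\beta}\ln\big(25u^2+(1-5v)^2\big).$$
This maps a polydisc of constant radius $r_0$ analytically into the unit polydisc, and $u=0$ gives $\xi=0$. Cauchy's estimate yields
$$H-1=\sum_{j\ge1,\,l\ge0}c_{jl}u^jv^l,\qquad|c_{jl}|\le\tfrac14r_0^{-j-l}.$$

*Decoding rule.* Let $K\ge2/r_0$ be a constant power of 3. A *round* draws $(j,l)$, with $j\ge1$ and $l\ge0$, with probability $2^{-j-l-1}$. Using fresh counters and the amplifier of Section 2.3, it produces $j$ amplified coins of the first type and $l$ of the second. If their product is $\Pi$, it accepts with probability
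$$\tfrac12+2^{j+l+1}K^{-j-l}c_{jl}\,\Pi\ \in[0,1].$$
The decoder runs $m$ rounds. Counters read in accepting rounds get slope 1, and all others get slope 0. If the rounds request more than $Jm$ coins, the decoder stops and gives every counter slope 0.

*One round.* A transcript $T$ records the types and values of the $|T|$ coins read, and the decision. Let $\mathbb P_0(T)$ be its probability when all coins are fair. If the two types have means $u$ and $v$, its probability is $\mathbb P_0(T)w_T(u,v)$, where $w_T$ has one factor $1\pm u$ or $1\pm v$ per coin. For small real $u,v$, it follows that
$$\sum_{T\text{ accepts}}\mathbb P_0(T)w_T=\tfrac12+\sum c_{jl}u^jv^l,\qquad\sum_{T\text{ rejects}}\mathbb P_0(T)w_T=\tfrac12-\sum c_{jl}u^jv^l.\tag{4}$$

Under $\mathbb P_0$, the length $|T|$ has an exponential tail, and its law does not depend on $H$. Choose a constant $\gamma\in(0,r_0)$ such that $(1+\gamma)^{2|T|}$ has mean at most 2. For complex $|u|,|v|<\gamma$ we have $|w_T|\le(1+\gamma)^{|T|}$. Both sides of each identity in (4) are therefore analytic there, and (4) continues to hold. Choose $r$ so that $|\xi|,|\zeta|\le r$ implies $|u|,|v|,|v_0|<\gamma$ and the validity of the inverse above.

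*All rounds.* Apply Lemma 2(b), splitting each $\pi_t$ by transcript. A completed transcript of the $m$ rounds contributes its $\mathbb P_0$-probability, times $w(u,v)$ for each accepting round and $w(0,v_0)$ for each rejecting round. Unread counters contribute 1. With no limit on the length, (4) shows that these terms would sum to
$$\big(\tfrac12+(H-1)+\tfrac12\big)^m=H^m .$$

The limit removes the transcripts longer than $Jm$ and adds their stopped prefixes. Each change has modulus at most
$$\sum_{|T|>Jm}\mathbb P_0(T)(1+\gamma)^{|T|}\le2^m(1+\gamma)^{-Jm}.$$
Choose $J$ with $(1+\gamma)^J\ge15$. As $|H|\ge3/4$, the relative error is at most $2(8/45)^m\le e^{-m}$. ∎

**Lemma 5 (Final block).** *There is an absolute constant $C_0$ with the following property. Suppose $\varepsilon d\ge1$. Let $R(X,Y)$ be analytic on the polydisc of radius $C_0\varepsilon d$, with real coefficients, $R(0,\cdot)=0$ and $|R|\le e^{-C_0\varepsilon d}$. Then some block with one counter, of loss at most $\varepsilon$, has series $\equiv_d1+R$.*

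*Proof.* We express $R$, up to degree $d$, as a combination of the exponentials (3) with small coefficients. Below, $C$ denotes absolute constants.

*Interpolation.* Let $\mathcal D_N(z)=\frac1{2N+1}\sum_{|j|\le N}e^{\mathrm ijz}$ and $\mathcal K=\mathcal D_{3d}\mathcal D_d^2$. Take the nodes $a_j=2\pi j/(6d+1)$ for $|j|\le3d$. Every trigonometric polynomial $\Phi$ of degree at most $d$ satisfies
$$\Phi(z)=\sum_j\Phi(a_j)\,\mathcal K(z-a_j).\tag{5}$$
This is Dirichlet interpolation of $t\mapsto\Phi(t)\mathcal D_d(z-t)^2$, evaluated at $t=z$.

For $|z|\le1$ and real $|a|\le\pi$, the trivial bound and the closed form of $\mathcal D_N$ give $|\mathcal D_N(z-a)|\le Ce^{CN|z|}/(1+N|a|)$. Since $d|a_j|\ge|j|/2$,
$$\sum_j(1+d|a_j|)\,|\mathcal K(z-a_j)|\le Ce^{Cd|z|}.\tag{6}$$

For each pair of nodes $g=(a,a')$, put $c_g=\cos a\cos a'$, $s_g=\sin a$ and $\omega_g=\arccos c_g$. Then $|s_g|\le\sin\omega_g$ and $\omega_g\le|a|+|a'|$. For complex $(c,s)$ near $(1,0)$, put $z=\arcsin s$, solve $\cos z'=c/\cos z$, and define
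$$L_g(c,s)=\mathcal K(z-a)\cdot\tfrac12\big[\mathcal K(z'-a')+\mathcal K(-z'-a')\big].$$
The bracket is a polynomial in $\cos z'$, so $L_g$ is analytic. Let $Q$ be a polynomial of total degree at most $d$. Applying (5) to both variables of $Q(\cos z\cos z',\sin z)$ gives
$$Q(c,s)=\sum_gL_g(c,s)\,Q(c_g,s_g).\tag{7}$$

If $|s|\le\varrho$ and $|c-1|\le\varrho^2$, with $\varrho$ at most a small absolute constant $\varrho_0$, we may take $|z|,|z'|\le C\varrho\le1$. By (6),
$$\sum_g(1+d\omega_g)|L_g(c,s)|\le Ce^{Cd\varrho}.$$
Let $L_{g,jl}$ be the coefficient of $s^j(c-1)^l$ in $L_g$, and put $w=j+2l$. For $1\le j+l\le d$, Cauchy's formula with $\varrho=\varrho_0w/(2d)$ gives
$$\sum_g(1+d\omega_g)|L_{g,jl}|\le C(C_1d/w)^w\tag{8}$$
for an absolute constant $C_1$.

*Coefficients.* Write $R=\sum R_{jl}X^jY^l$, and set
$$\nu_g=\sum_{j+l\le d}L_{g,jl}\,(-\mathrm i)^j\,j!\,l!\,R_{jl}\,\varepsilon^{j+2l}.$$
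Taking $Q=s^j(c-1)^l$ in (7) and comparing coefficients shows that
$$\sum_g\nu_g\,e^{(c_g-1)V+\mathrm is_gU}\equiv_dR(\varepsilon U,\varepsilon^2V).\tag{9}$$
We have $R_{00}=0$, $|R_{jl}|\le e^{-C_0\varepsilon d}(C_0\varepsilon d)^{-j-l}$ and $j!\,(l!)^2\le w^w$. Hence (8) implies
$$\sum_g(1+d\omega_g)|\nu_g|\le Ce^{-C_0\varepsilon d}\sum_{j,l}\Big(\frac{C_1}{C_0}\Big)^j\frac{(C_1^2\varepsilon d/C_0)^l}{l!}\le\frac18\tag{10}$$
for large $C_0$, because $\varepsilon d\ge1$.

*The block.* Put $A_g=1/(2(1+d\omega_g))$. Choose $g$ publicly with probability $4|\nu_g|/A_g$. By (10), these probabilities sum to at most one. With the remaining probability, use response 0 and slope 0.

Given $g$, use frequency $\omega_g$ and response $A_g\cos$. The loss is at most $2A_g\omega_g\le1/d\le\varepsilon$. The decoder accepts with probability
$$\tfrac12+\tfrac12M\operatorname{Re}\big(e^{-\mathrm i\theta}\nu_g/|\nu_g|\big).$$
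Given $\Delta$, this has mean $\frac12+\frac{A_g}4\operatorname{Re}(e^{\mathrm i\omega_g\Delta}\nu_g/|\nu_g|)$. On acceptance, use a slope $\tau\in[-1,1]$ with $\tau\sin\omega_g=s_g$. Otherwise use slope 0.

By (3), the series at real $U,V$ is
$$1+\operatorname{Re}\sum_g\nu_g\big(e^{(c_g-1)V+\mathrm is_gU}-e^{(c_g-1)V}\big).$$
As $R$ has real coefficients and $R(0,\cdot)=0$, identity (9) completes the proof. ∎

*Proof of Theorem 2.* Replace $d$ by $\max(d,\lceil1/\varepsilon\rceil)$, so that $\varepsilon d\ge1$. Take $G,\lambda',\kappa$ from Lemma 3 and $J,r$ from Lemma 4. Put $\mu_0=\lambda/\lambda'\le1-2\kappa$. For an integer $\Lambda$, define
$$H(\xi,\zeta)=e^{\lambda J\xi/\kappa}\;G\Big(\frac{\mu_0J\xi}{\kappa\Lambda},\frac{\mu_0J\zeta}{\kappa\Lambda}\Big)^{-\Lambda}.$$
Since $G$ is bounded and $G(0,\cdot)=1$, we have $\ln G=\lambda'X+O(|X|^2+|Y|^2)$ on a polydisc of constant radius. The linear terms of $\ln H$ cancel, so $\ln H=O(1/\Lambda)$ on the unit polydisc. The constant $J$ does not depend on $H$. We can therefore fix a constant $\Lambda$ for which $H$ meets the hypotheses of Lemma 4.

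Choose an integer $m=O(\varepsilon d)$ with $rJm\ge C_0\varepsilon d$ and $2e^{-m}\le e^{-C_0\varepsilon d}$. Let $P$ be the series given by Lemma 4, and put
$$R(X,Y)=\frac{H\big(X/(Jm),\,Y/(Jm)\big)^m}{P(X,Y)}-1 .$$
Then $R(0,\cdot)=0$, and $|R|\le2e^{-m}$ on the polydisc of radius $rJm$. So Lemma 5 applies to $R$.

The scheme combines the following blocks:

- $m\Lambda$ main blocks, each of weight $\mu_0/(m\Lambda)$;
- the correction block, of weight $\kappa$;
- the final block, of weight $\kappa$;
- an idle counter with response 0 and slope 0, of the remaining weight.

Write $(X,Y)=(Jm/\kappa)(\xi,\zeta)$. By Lemma 2(c), the series is
$$\mathcal G\equiv_d\big(e^{\lambda X}H^{-m}\big)\cdot P(\kappa X,\kappa Y)\cdot\big(1+R(\kappa X,\kappa Y)\big)=e^{\lambda X}.$$
Lemma 2(a) gives exactness and Lemma 1 gives privacy. There are $O(m)$ counters, and each sends one bit.

It remains to bound the running time. Each nonzero entry of $x$ or $y$ updates one counter. The decoding rule reads $O(m)$ coins and takes polynomial time. Retrieving an entry is one table lookup.

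The stored coefficients are the $\nu_g$ and the $c_{jl}$ with $j+l\le Jm$. They are obtained from $G$, $P$ and the $L_g$ by truncated power series arithmetic. By (3), $G$ is an explicit finite sum of exponentials. To compute $P$, keep the generating function of each subroutine by its output and its numbers of heads and tails, truncated at length $Jm$. For doubling, this is given by the Bernstein coefficients. Composition is substitution, and repetition is multiplication. The nesting depth and the number of variables are constant, so this takes polynomial time. ∎

**Corollary 1.** *There are reference-free schemes of length $O(\varepsilon d+1)$, exact at radius $d$, for:*

*(a) randomized response over any number $q\ge2$ of symbols, with $\varepsilon\le\bar\varepsilon$ and budget $(2+\eta)\varepsilon$;*

*(b) any mechanism that applies an $\varepsilon$-locally private randomizer independently to each entry, with $\varepsilon\le1/3$ and budget $O(\varepsilon)$.*

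*Proof.* (a) Replace each symbol by its indicator vector, which doubles distances, and apply Theorem 2 with $\eta/2$ and $2d$. Decode each symbol as a uniform position among those with noisy bit 1, or among all positions if there is none.

Consider the true symbol and one other. Given that $N$ further bits are 1, their probabilities are proportional to $(1-p)^2+cp(1-p)$ and $p^2+cp(1-p)$, where $c=\frac{N+1}{N+2}+\frac{\mathbf 1[N=0]}q\le1$. The ratio is at least $(1-p)/p=e^\varepsilon$. By symmetry, the result is randomized response with parameter at least $\varepsilon$. Mixing with a uniform symbol lowers the parameter to $\varepsilon$.

(b) We use a two-candidate rule that also appears in [1]. For each entry, let $Q$ be the output distribution on a fixed input, and let $L_a$ be the density for input $a$ with respect to $Q$. Draw public candidates $w,w'\sim Q$. Using a public uniform threshold, map $a$ to a bit that is 1 with probability $\frac12+\frac{L_a(w)-L_a(w')}{4\sinh\varepsilon}$. This map does not increase Hamming distances.

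Apply Theorem 2 with the parameter $\tilde\varepsilon=O(\varepsilon)$ given by $\tanh(\tilde\varepsilon/2)=2\sinh\varepsilon$. The noisy bit is 1 with probability $\frac12(1+L_a(w)-L_a(w'))$. Output $w$ in that case and $w'$ otherwise. The output density at $z$ is $\mathbb E_{w'}[1+L_a(z)-L_a(w')]=L_a(z)$. ∎

We next drop all product structure. The encoder below is a clipped variant of PPR [14]. The decoder's errors always mix in the same known amount of $P_y$, and one extra bit lets it subtract that amount.

**Theorem 3.** *For all $\varepsilon,d>0$ and $\eta\in(0,1]$, every $\varepsilon$-metric private mechanism has a reference-free scheme that is exact at radius $d$, is $(2+\eta)\varepsilon$-private, and has length $O\big((\varepsilon d+\ln(2/\eta))/\eta\big)$. The implied constant is absolute.*

*Proof.* Let $p_x$ be the density of $P_x$ with respect to $Q=P_{x_0}$, for an arbitrary $x_0$. Set
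$$L=2e^{\varepsilon d},\qquad\alpha=1+\frac\eta4,\qquad\tau=\frac{\eta^2}{4000L^3},\qquad N=\lceil\tau^{-9/\eta}\rceil .$$
Then $N^{1-\alpha}\tau^{-\alpha}\le\tau$.

The public randomness consists of independent Poisson processes $\Pi_0,\dots,\Pi_N$ of points $(z,T)$, with intensity $Q$ times Lebesgue measure on $(0,\infty)$. The *level* of a point is $T/p_x(z)$. Given the levels, the marks $z$ are independent with distribution $P_x$. The least level $t_j$ in $\Pi_j$ is a standard exponential variable.

*Encoder.* Let $\bar t_j$ be $t_j$ clipped to $[1/N,\tau]$. Send an index $I\in\{1,\dots,N\}$, chosen with probability proportional to $\bar t_j^{-\alpha}$. Also send a bit that is 1 with probability $\frac12+\frac\eta8\phi(t_0)$, where $\phi(t)$ is $-\ln(Lt)$ clipped to $[0,1]$.

Replacing $x$ by $x'$ changes each $\ln t_j$ by at most $\varepsilon\mathsf d(x,x')$, almost surely. Hence the index costs $2\alpha\varepsilon$ and the bit at most $\eta\varepsilon/3$. This proves the bounds on privacy and length.

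*First sample.* Suppose $\mathsf d(x,y)\le d$. The regions
$$C=\Big\{T\le\frac{p_y(z)}{LN}\Big\},\qquad A=\{T\le\tau p_x(z)\},\qquad B=\{T\le L\tau p_y(z)\}$$
satisfy $C\subseteq A\subseteq B$ up to null sets. The decoder knows $B$ and $C$. It lets $Z_1$ be the mark of a uniform point of $\Pi_I\cap B$, or a fresh sample from $P_y$ if there is none.

Condition on $I$ and, for every process, on the levels in $A$ and the number of points in $B\setminus A$. The law of these data does not depend on $x$ or $y$. Given them, marks in $A$ have distribution $P_x$, and marks in $B\setminus A$ have distribution $(LP_y-P_x)/(L-1)$. Therefore
$$Z_1\sim(1-b)P_x+bP_y,$$
where $b\ge0$ does not depend on $x$ or $y$. Moreover, $b$ is at most twice the probability that no point of $A$ is chosen.

Since $N\min_{j\ge1}t_j$ is standard exponential,
$$\mathbb P[t_I>\tau]\le N\tau^{-\alpha}\,\mathbb E\max\big(1/N,\min_{j\ge1}t_j\big)^\alpha\le3N^{1-\alpha}\tau^{-\alpha}\le3\tau .$$
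Also, $\Pi_I$ meets $B\setminus A$ with probability at most $L\tau$. Thus $b\le5L\tau$.

*A recognizable copy of $P_y$.* Let $\mathcal F$ be the event that $\Pi_I$ has exactly one point in $B$ and that this point lies in $C$. Such a point has level at most $1/N$, so its index has weight $N^\alpha$ wherever the point lies. Hence $Z_1\sim P_y$ given $\mathcal F$. Furthermore,
$$c:=\mathbb P[\mathcal F]=\frac{e^{-L\tau}}L\,\mathbb E\frac1{1+S},\qquad S=\sum_{j=2}^N(N\bar t_j)^{-\alpha},$$
which does not depend on $x$ or $y$. We have $\mathbb ES\le1+\frac1{\alpha-1}+\tau$, so Jensen's inequality gives $c\ge\eta/(20L)$.

*Second sample.* If the extra bit is 1 and $\Pi_0$ has exactly one point in $\{T\le p_y(z)\}$, let $Z_2$ be its mark. Otherwise draw $Z_2$ from $P_y$. This region has mass 1 and contains every point on whose level $\phi$ is nonzero. The first case thus contributes the measure
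$$e^{-1}\Big(\tfrac12P_y+\tfrac\eta8P_x\int_0^\infty\phi\Big).$$
Since $\int_0^\infty\phi=(1-1/e)/L$, we obtain
$$Z_2\sim aP_x+(1-a)P_y,\qquad a=\frac{\eta(1-1/e)}{8eL}\ge\frac\eta{40L}.$$

*Output.* We have $ac\ge\eta^2/(800L^2)=5L\tau\ge b$. On $\mathcal F$, output $Z_2$ with probability $b/(ac)$. In all other cases, output $Z_1$. As $Z_2$ is independent of $Z_1$ and $\mathcal F$, the output distribution is
$$(1-b)P_x+bP_y+\frac ba\cdot a\,(P_x-P_y)=P_x .\qquad∎$$

Finally, we record two limits. The first is the standard converse for fixed-length simulation [7]. The second follows the rigidity and rank arguments of [1].

**Theorem 4.** *Consider a scheme of length $\ell$ for binary randomized response that is exact at radius $d$, even just for $y=0$.*

*(a) If $n\ge d/p$, then $\ell\ge\varepsilon d\log_2e-1$.*

*(b) If the scheme is $\varepsilon$-private, then $2^\ell\ge\binom n{\lfloor d/2\rfloor}$.*

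*Proof.* (a) For $|x|\le d$, we have $P_x(z)\le\sum_M\mathbb P[\text{the decoder outputs }z\text{ when given }M]$. The right side sums to $2^\ell$ over $z$. If $z$ has at least $d$ ones, some such $x$ has $P_x(z)=e^{\varepsilon d}P_0(z)$. These $z$ have $P_0$-probability at least $1/2$.

(b) Include the decoder's coins in $W$, and let $Z$ be the output. For neighboring inputs of weight at most $d$, the likelihood ratio of $(W,Z)$ lies in $[e^{-\varepsilon},e^\varepsilon]$. Its mean given $Z$ is an endpoint of this interval, so it equals that endpoint almost surely.

The likelihood ratio of $x$ to $0$ is therefore $\prod_{i:x_i=1}e^{\varepsilon(2Z_i-1)}$ whenever $|x|\le d$. Under input 0, it has mean 1 given $W$, because $W$ is independent of the input. So, given $W$, the $Z_i$ are $d$-wise independent with mean $p$. The products of $\lfloor d/2\rfloor$ distinct variables $Z_i-p$ are then nonzero and orthogonal on a space with at most $2^\ell$ points. ∎

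## 5 Potential Applications

In each setting below, the reference must be independent of the randomness used for the message.

**Graph and Social Network Data.** A server may predict a dense adjacency list from community structure or earlier releases. The upload then depends on a bound on the prediction error instead of the degree. The same message can be forwarded to receivers with different predictions at no further privacy cost.

**Recommendation Systems.** Before publication, a device only needs to keep $O(\varepsilon d+1)$ counters. Adding or removing an item updates one of them, and the server's model stays on the server.

**Genomic Data.** The reference can be an individual prediction made from a restricted panel, which the user never sees. A stored message can also be decoded against a better reference that becomes available later.

## 6 Conclusion

A reference known only to the receiver suffices for exact compression of every metric private mechanism. For randomized response with bounded $\varepsilon$, one noisy bit per counter of a linear sketch gives the optimal order of fixed message length, with an arbitrarily small relative loss of privacy.

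Our results are theoretical. The nested Bernoulli factories make the constants in Theorem 2 very large, and we report no experiments. It remains open to obtain practical constants, and to decide whether a variable-length reference-free scheme can reach the expected length $O(\varepsilon^2d+1)$ that PPR attains with a shared reference.
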